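\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Sdr}{S_{\mathrm{droop}}}
\newcommand{\Sca}{S_{\mathrm{CAPI}}}
\newcommand{\Sda}{S_{\mathrm{DAPI}}}

\title{\bf Coherence in Power Networks with Distributed Integral Control\\ and Slope-Restricted Nonlinear Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the frequency coherence of lossless generator networks after a load step, without linearizing the power flows. For the linearized model with identical generators and proportional communication weights, distributed averaging PI (DAPI) control is known to have a synchronization cost that is bounded in the network size, unlike droop and centralized averaging PI (CAPI) control. We prove such a bound for all line flows with slopes in a fixed positive interval. It holds for every load step, for non-identical generators, and for every connected undirected communication graph whose Laplacian is at most a fixed multiple of that of the grid. For balanced steps and parameters in a fixed range, we determine the costs of all three controllers up to constant factors. If, moreover, the weighted degrees are bounded and the two Laplacians are comparable, the results hold for sinusoidal flows and all steps whose Euclidean norm is below a size-independent fraction of the static loading margin. Finally, an example shows that the nonlinear bound must depend on the inertia, although the known linear bound does not.
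\end{abstract}

\section{Introduction}
After a change in load, the generators of an AC network must return to a common frequency. Droop control synchronizes them but leaves a static error, which secondary control removes by integral action. The integral can be formed centrally, as in centralized averaging PI (CAPI) control. It can also be formed at each bus and averaged over a communication network, as in distributed averaging PI (DAPI) control~\cite{SDB}.

Andreasson, Tegling, Sandberg and Johansson~\cite{ATSJ} compared these controllers through the integrated squared deviation from the average frequency after a random load step, a measure of \emph{coherence} in the spirit of~\cite{Bamieh}. They found that droop and CAPI control have the same cost, which can grow without bound in sparse networks. The cost of DAPI control is smaller, and bounded in the network size. Their theorem concerns the linearized model, with identical generators and communication weights proportional to the line weights. These conditions make the closed loop split into independent modes.

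One line of related work develops the linear theory. Tegling and Sandberg treat double-integrator networks~\cite{TS1} and, under spatial invariance, noisy measurements and communication graphs that differ from the physical one~\cite{TS2}. Paganini and Mallada~\cite{PM} compute a synchronization cost for machines whose parameters are proportional to their ratings, and Pagnier and Jacquod~\cite{PJ} treat other heterogeneity perturbatively. A second line keeps the nonlinear flows. Stability under DAPI control follows from energy functions~\cite{Trip}, and Weitenberg, De Persis and Monshizadeh~\cite{WDM} prove local exponential convergence. Liu, Liu and You~\cite{LLY} bound frequency differences in nonlinear heterogeneous networks without integral action, and obtain coherence from high connectivity or slowly varying disturbances. Energy and decay-rate estimates do not by themselves explain the scalability of DAPI control, since in a large sparse network the stored energy is large and the decay is slow. To our knowledge, no size-independent bound on the DAPI cost was known for nonlinear flows.

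Our main result, Theorem~\ref{th:main}, gives such a bound for lossless lines with slope-restricted flows. The bound is explicit and holds for each load step, not only on average. It allows arbitrary positive generator parameters, and the undirected communication graph enters only through an upper bound on its Laplacian. For balanced steps and parameters in a fixed range, we show that the costs of droop and CAPI control are governed by the pseudoinverse of the grid Laplacian $L$, and that of DAPI control by $(I+L)^{-1}$. For identical generators, the exact ordering found in~\cite{ATSJ} persists. The proof replaces the modal decomposition by a single multiplier of fractional order, taken from the class of Zames and Falb~\cite{ZF}.

Sinusoidal flows are slope-restricted only while the line angles stay away from $\pm\pi/2$. We therefore also bound the transient overshoot of the power injections, assuming in addition bounded weighted degrees and comparable Laplacians. It follows that our conclusions hold for the sinusoidal model on a ball of load steps. Its radius is within a size-independent factor of the largest radius for which the angle limits can be respected.

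Section~\ref{sec:setup} describes the model and Section~\ref{sec:perf} proves the main result. Section~\ref{sec:sine} treats sinusoidal flows. Section~\ref{sec:ex} shows that inertia cannot be removed from the bound, and Section~\ref{sec:disc} discusses limitations.

\section{Problem setup}\label{sec:setup}
\subsection{Definitions}
We write $|\cdot|$ for the Euclidean norm, $\one$ for the all-ones vector, $J=\frac1n\one\one^T$ and $\Pi=I-J$. A vector $P$ is \emph{balanced} if $\one^TP=0$. The semidefinite order is $\preceq$, and $L^\dagger$ is the pseudoinverse of $L$. Signals are zero for $t<0$, and $\hat u(\nu)=\int_0^\infty u(t)e^{-\jj\nu t}\dd t$. The notation $a\lesssim b$ means $a\le cb$, where $c$ depends only on the parameter bound $A$ of the theorem in question. We use it in the same way for the semidefinite order, and $a\asymp b$ means $a\lesssim b\lesssim a$.

\subsection{Power system with nonlinear flows}
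The grid is a connected graph with $n\ge2$ generator buses. Line $\ell$ has weight $k_\ell>0$ and signed incidence vector $b_\ell$. The Laplacian $L=\sum_\ell k_\ell b_\ell b_\ell^T$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. At $t=0$ the net injections change by a constant vector $P$, the \emph{load step}. The deviations of the angles and frequencies from the previous operating point obey
\begin{equation}\label{eq:swing}
\dot\delta=\omega,\qquad M\dot\omega+D\omega+F(\delta)+z=P,\qquad
F(\delta)=\sum_\ell k_\ell\,\phi_\ell(b_\ell^T\delta)\,b_\ell .
\end{equation}
Here $M$ and $D$ are diagonal, with inertias $m_i>0$ and damping coefficients $d_i>0$, and $-z$ is the secondary control input. All states start at zero. The linear model of~\cite{ATSJ} has $\phi_\ell(x)=x$. Sinusoidal flows with initial line angles $\theta_\ell$ correspond to
\begin{equation}\label{eq:sine}
\phi_\ell(x)=\sin(\theta_\ell+x)-\sin\theta_\ell .
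\end{equation}
Note that $F=\nabla\Phi$, where $\Phi(\delta)=\sum_\ell k_\ell\int_0^{b_\ell^T\delta}\phi_\ell(x)\dd x$.

\subsection{Droop, CAPI and DAPI controllers}
Let $Q$ be diagonal with entries $q_i>0$ of mean $\bar q$. Let $C$ be the weighted Laplacian of the communication graph. The three controllers are
\begin{equation}
z=0\quad\text{(droop)},\qquad
\bar q\,\dot z=J\omega\quad\text{(CAPI)},\qquad
Q\dot z=\omega-Cz\quad\text{(DAPI)}.
\end{equation}
Under the first two, $z$ is a multiple of $\one$, so $Cz=0$.

\subsection{Performance metric}
The synchronization cost of the step $P$ is
\begin{equation}
S(P)=\frac1n\int_0^\infty|\Pi\omega(t)|^2\dd t .
\end{equation}
Its mean over $P\sim\mathcal N(0,I)$ is the squared synchronization norm of~\cite{ATSJ}. For $\phi_\ell(x)=x$, uniform parameters $m,d,q$ and $C=\gamma L$, Theorem~1 of~\cite{ATSJ} gives
\begin{equation}\label{eq:old}
\mathbb E\,\Sdr=\mathbb E\,\Sca=\frac1{2n}\sum_{i=2}^n\frac1{\lambda_id},\qquad
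\mathbb E\,\Sda=\frac1{2n}\sum_{i=2}^n\Big(\lambda_id+\frac{dq+\gamma\lambda_im}{\gamma dq+q^2+\gamma^2\lambda_im}\Big)^{-1}.
\end{equation}
The $i$th term is the cost of a unit step along the $i$th eigenvector of $L$. For DAPI control it is at most $(\gamma+q/d)/(2n)$.

\section{Evaluating performance}\label{sec:perf}
We use the following two assumptions.

\begin{assumption}[Slope-restricted flows]\label{a:slope}
There is $\kappa\in(0,1]$ such that, for each line, $\phi_\ell(0)=0$ and $\kappa(x-y)\le\phi_\ell(x)-\phi_\ell(y)\le x-y$ for all $x\ge y$.
\end{assumption}

\begin{assumption}[Dominated communication]\label{a:comm}
The communication graph is undirected and connected, and $C\preceq\gamma L$.
\end{assumption}

Some $\gamma$ always exists, and $C$ need not commute with $L$. Suppose, for example, that each communication link can be routed along at most $h$ lines, with total weight at most $pk_\ell$ on line $\ell$. Then the Cauchy--Schwarz inequality allows $\gamma=hp$, whatever the network size.

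Set $d=\min_i d_i$, $q=\max_i q_i$, $\tau=\max_i m_i/d_i$, and
\begin{equation}
K=\max\Big\{\frac\gamma\kappa,\ \frac qd,\ \frac\tau{d^2}\Big\},\qquad
W(P)=\max_\delta\big\{P^T\Pi\delta-\Phi(\delta)\big\}.
\end{equation}
Since $\frac\kappa2\delta^TL\delta\le\Phi(\delta)\le\frac12\delta^TL\delta$, we have
\begin{equation}\label{eq:W}
\tfrac12P^TL^\dagger P\le W(P)\le\tfrac1{2\kappa}P^TL^\dagger P .
\end{equation}

\begin{theorem}[Performance with nonlinear flows]\label{th:main}
Under Assumptions~\ref{a:slope} and~\ref{a:comm}, the following hold.
\begin{enumerate}
\item[(i)] With DAPI control, for every $P\in\mathbb R^n$,
\begin{equation}\label{eq:main}
\boxed{\ \Sda(P)\le\frac1n\int_0^\infty|\omega|^2\dd t\le\frac{10}n\,P^T\big(\kappa dL+K^{-1}I\big)^{-1}P\le\frac{10K}{n}|P|^2.\ }
\end{equation}
\item[(ii)] Suppose that $\kappa$ and all $m_i,d_i,q_i$ lie in $[1/A,A]$, and that $\gamma\le A$. For every balanced $P$,
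\begin{equation}
\boxed{\ \Sdr(P)\asymp\Sca(P)\asymp\frac1nP^TL^\dagger P,\qquad
\Sda(P)\asymp\frac1nP^T(I+L)^{-1}P.\ }
\end{equation}
\item[(iii)] For balanced $P\ne0$, the integral $\int_0^\infty\omega^TD\omega\dd t$ equals $W(P)$ with droop and CAPI control, and is strictly smaller with DAPI control. If $M$, $D$ and $Q$ are multiples of $I$, then for every $P$ with $\Pi P\ne0$,
\begin{equation}\label{eq:order}
\boxed{\ \Sda(P)<\Sca(P)=\Sdr(P)=\frac{W(P)}{nd}.\ }
\end{equation}
\end{enumerate}
\end{theorem}

The proof uses two lemmas based on known techniques. The first adds a cross term to the energy function, as in~\cite{WDM}. It serves only to identify limits and justify integrations, so its constants may depend on the network.

\begin{lemma}[Convergence]\label{l:conv}
Under Assumptions~\ref{a:slope} and~\ref{a:comm}, consider CAPI or DAPI control, or droop control with balanced $P$. Then $(\delta,\omega,z)$ converges exponentially to a point $(\delta^*,0,JP)$ with $F(\delta^*)=\Pi P$.
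\end{lemma}

\begin{proof}
The vector field is globally Lipschitz, so solutions are unique and global. They satisfy $\one^T(\delta-Qz)=0$ with CAPI and DAPI control, and $\one^T(D\delta+M\omega)=0$ with droop control. Since $\Phi$ is strongly convex on $\one^\perp$, the equation $F(\delta^*)=\Pi P$ determines $\delta^*$ up to a multiple of $\one$. Choose this multiple so that $(\delta^*,0,JP)$ satisfies the same constraint as the solution.

Put $\xi=\delta-\delta^*$, $y=z-JP$ and
\[
V=\tfrac12\omega^TM\omega+\tfrac12y^TQy+\Phi(\delta)-\Phi(\delta^*)-\xi^TF(\delta^*).
\]
By the constraint, $V$ lies between two positive multiples of $|\xi|^2+|\omega|^2+|\Pi y|^2$. Moreover,
\[
\dot V=-\omega^TD\omega-y^TCy,\qquad
\tfrac{\mathrm d}{\mathrm dt}\,\xi^TM\omega\le\omega^TM\omega-\xi^TD\omega-\kappa\,\xi^TL\xi-\xi^Ty .
\]
With CAPI and DAPI control, $\one^T\xi=\one^TQy$ gives $\xi^Ty=(\one^T\xi)^2/(n\bar q)+O(|\xi||\Pi y|)$. With droop control, $y=0$ and $\one^TD\xi=O(|\omega|)$. In each case $\frac{\mathrm d}{\mathrm dt}\xi^TM\omega\le-c_1|\xi|^2+c_2(|\omega|^2+|\Pi y|^2)$ for some $c_1,c_2>0$. Hence, for small $\epsilon>0$, the function $V+\epsilon\,\xi^TM\omega$ is comparable to $V$ and decays exponentially.
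\end{proof}

For exponentially decaying signals $u,v$ and $r>0$, define
\begin{equation}\label{eq:form}
[u,v]_r=\iint_{t<t'}e^{-r(t'-t)}u(t)^Tv(t')\dd t\dd t'
=\frac1\pi\re\int_0^\infty\frac{\hat v^*\hat u}{\jj\nu+r}\dd\nu .
\end{equation}
The second lemma is the inequality of Zames and Falb~\cite{ZF} for the multiplier $s/(s+r)$. We prove it in a form that allows nonzero final values.

\begin{lemma}[Monotone nonlinearities]\label{l:ZF}
Let $x$ be a scalar, absolutely continuous signal whose derivative decays exponentially. If $\alpha,\psi$ are nondecreasing and Lipschitz, then $[\frac{\mathrm d}{\mathrm dt}\alpha(x),\frac{\mathrm d}{\mathrm dt}\psi(x)]_r\ge0$.
\end{lemma}

\begin{proof}
By bilinearity it suffices to treat $\psi(x)+\epsilon x$ for each $\epsilon>0$. This function has a Lipschitz inverse, so after a change of variable we may assume $\psi(x)=x$. Let $y(t)=r\int_0^\infty e^{-ru}x(t+u)\dd u$ for $t\in\mathbb R$. Then $\dot y=r(y-x)$, and $\int_t^\infty e^{-r(t'-t)}\dot x(t')\dd t'=y(t)-x(t)$. The functions $x$ and $y$ have the same limits at $\pm\infty$, so $\int\alpha(x)\dot x\dd t=\int\alpha(y)\dot y\dd t$. Integrating by parts over $\mathbb R$,
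\[
\int(y-x)\tfrac{\mathrm d}{\mathrm dt}\alpha(x)\dd t
=\int\alpha(x)(\dot x-\dot y)\dd t
=r\int\big(\alpha(y)-\alpha(x)\big)(y-x)\dd t\ge0.\qedhere
\]
\end{proof}

Write $x_\ell=b_\ell^T\delta$, $f_\ell=\phi_\ell(x_\ell)$ and $g=\frac{\mathrm d}{\mathrm dt}F(\delta)=\sum_\ell k_\ell\dot f_\ell b_\ell$. Apply Lemma~\ref{l:ZF} to the pairs $(\phi_\ell-\kappa\,\mathrm{id},\mathrm{id})$, $(\phi_\ell,\mathrm{id}-\phi_\ell)$ and $(\mathrm{id}-\phi_\ell,\mathrm{id})$. This gives
\begin{equation}\label{eq:iqc}
[g,\omega]_r\ge\kappa[L\omega,\omega]_r,\qquad
[\dot f_\ell,\dot f_\ell]_r\le[\dot f_\ell,\dot x_\ell]_r\le[\dot x_\ell,\dot x_\ell]_r .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Step 1: Scaling.} Measure time in units of $Kd^2$, and multiply $z$, $P$ and the weights $k_\ell$ by $Kd$. The equations keep their form, with $(M,D,Q,C)$ replaced by $(M/(Kd^3),D/d,Q/(Kd),dC)$. In the new units,
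\begin{equation}\label{eq:norm}
D\succeq I,\qquad M\preceq D,\qquad Q\preceq I,\qquad C\preceq\kappa L .
\end{equation}
The integral of $|\omega|^2$ is multiplied by $Kd^2$. The only nontrivial inequality in~\eqref{eq:main} thus becomes
\begin{equation}\label{eq:goal}
\int_0^\infty|\omega|^2\dd t\le10\,P^T(I+\kappa L)^{-1}P .
\end{equation}
Part (iii) is unaffected, and in part (ii) the scale factors are bounded above and below in terms of $A$. We therefore assume~\eqref{eq:norm}.

Take Laplace transforms in~\eqref{eq:swing}, multiply by $s$, and let $s\to\jj\nu$ with $\nu>0$. In the cases covered by Lemma~\ref{l:conv}, this gives
\begin{equation}\label{eq:freq}
Z\hat\omega+\hat g=P,\qquad Z=-\nu^2M+\jj\nu D+\jj\nu H,
\end{equation}
where $H$ is $0$, $J/(\jj\nu\bar q)$ or $(\jj\nu Q+C)^{-1}$ for droop, CAPI or DAPI control. The entrywise real and imaginary parts of $Z$ are symmetric.

\emph{Step 2: The multiplier.} Let $[u,v]$ be the average of $[u,v]_r$ over $r\in(0,1)$ with probability density $1/(\pi\sqrt{r(1-r)})$. The average of $1/(s+r)$ is $(s(s+1))^{-1/2}$. At $s=\jj\nu$ this has argument $-\frac\pi4-\frac12\arctan\nu$, and it equals $w(1-\jj\beta)$, where
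\begin{equation}
R=\sqrt{1+\nu^2},\qquad\beta=\nu+R,\qquad w=\frac1{R\sqrt{2\nu\beta}} .
\end{equation}
We have $w\le(2\nu)^{-1/2}$. Also $\int_0^\infty w\dd\nu=\pi/2$, since $w$ is the average of $r/(r^2+\nu^2)$. Below we exchange this average with integrals over $\nu$. This is allowed because the transforms of our signals are bounded and square integrable, so the absolute integrals over $\nu$ are $O(1+|\log r|)$.

The multiplier is chosen for two properties: $\beta-\nu=R$ lets damping dominate inertia, and $\beta\ge1$ retains the integral action at low frequencies. Indeed, consider DAPI control. For $c\ge0$,
\[
\re\frac{\jj\nu}{\jj\nu+c}+\beta\im\frac{\jj\nu}{\jj\nu+c}
=\frac{\nu^2+\beta\nu c}{\nu^2+c^2}\ge\frac\nu{\nu+c}.
\]
Apply this to the eigenvalues of $Q^{-1/2}CQ^{-1/2}$ and use~\eqref{eq:norm}. We obtain
\begin{equation}\label{eq:pos}
\re Z+\beta\im Z\succeq\nu(\beta D-\nu M)+\nu(\nu Q+C)^{-1}\succeq\nu RI+G_\nu,
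\qquad G_\nu=\nu(\nu I+\kappa L)^{-1}.
\end{equation}
Define
\begin{equation}\label{eq:E}
N_\nu=\kappa L+\nu RI+G_\nu,\qquad
E=\frac1\pi\int_0^\infty w\,\hat\omega^*N_\nu\hat\omega\dd\nu .
\end{equation}
Multiply~\eqref{eq:freq} by $w(1-\jj\beta)\hat\omega^*/\pi$, take real parts and integrate. By~\eqref{eq:iqc} and~\eqref{eq:pos},
\[
E\le\frac1\pi\re\int_0^\infty w(1-\jj\beta)\,\hat\omega^*P\dd\nu
=\frac2\pi\int_0^\infty w\re(\hat\omega^*P)\dd\nu<\infty .
\]
The equality uses causality. Since $\omega=0$ for $t<0$, Parseval's identity gives $\re\int_0^\infty\hat\omega^*P/(r-\jj\nu)\dd\nu=0$. Averaging over $r$ gives $\re\int_0^\infty w(1+\jj\beta)\hat\omega^*P\dd\nu=0$. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{eq:CS}
E\le\frac4\pi\int_0^\infty w\,P^TN_\nu^{-1}P\dd\nu .
\end{equation}

\emph{Step 3: Proof of (i).} The matrix $N_\nu$ is a function of $L$ alone. On an eigenvector of $\kappa L$ with eigenvalue $x\ge0$, it acts as $\eta=x+\nu R+\nu/(\nu+x)$.

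If $\nu\le1$, then $\eta\ge(x+\nu)+\nu/(x+\nu)\ge2\sqrt\nu$ and $w\ge1/(4\sqrt\nu)$. If $\nu\ge1$, then $\eta\ge\nu^2+x+1/(1+x)\ge R^2$ and $w\ge1/(2R^2)$. Thus $w\eta\ge\frac12$ for all $\nu$, and $E\ge\frac12\int_0^\infty|\omega|^2\dd t$.

In the other direction, dropping the term $\nu R$ gives
\[
\frac1\eta\le\frac1{1+x}\Big(1+\frac x{(1+x)\nu+x^2}\Big).
\]
Use $\int_0^\infty w\dd\nu=\pi/2$ for the first term. For the second, which vanishes if $x=0$, use $w\le(2\nu)^{-1/2}$ and $\int_0^\infty\nu^{-1/2}(a\nu+b)^{-1}\dd\nu=\pi/\sqrt{ab}$. Then
\[
\frac2\pi\int_0^\infty\frac w\eta\dd\nu\le\frac1{1+x}\Big(1+\sqrt{\frac2{1+x}}\Big)\le\frac{1+\sqrt2}{1+x}.
\]
Together with~\eqref{eq:CS}, this shows that
\begin{equation}\label{eq:Ebound}
\frac12\int_0^\infty|\omega|^2\dd t\le E\le2(1+\sqrt2)\,P^T(I+\kappa L)^{-1}P .
\end{equation}
Since $4(1+\sqrt2)<10$, we have proved~\eqref{eq:goal}.

\emph{Step 4: Proof of (iii).} For all three controllers, multiplication of~\eqref{eq:swing} by $\omega^T$ gives
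\begin{equation}\label{eq:energy}
P^T\delta-\Phi(\delta)=\tfrac12\omega^TM\omega+\int_0^t\omega^T(D\omega+z)\dd t',\qquad
\int_0^t\omega^Tz\dd t'=\tfrac12z^TQz+\int_0^tz^TCz\dd t'.
\end{equation}
Let $P$ be balanced and let $t\to\infty$. By Lemma~\ref{l:conv},
\begin{equation}\label{eq:diss}
\int_0^\infty\omega^TD\omega\dd t+\int_0^\infty z^TCz\dd t=W(P).
\end{equation}
The second integral vanishes with droop and CAPI control. If it vanishes with DAPI control, then $Cz\equiv0$, so $\delta=Qz\to0$ and $P=F(0)=0$. This proves the first claim.

If $M,D,Q$ are multiples of $I$ and $P$ is arbitrary, then $(\Pi\delta,\Pi\omega,\Pi z)$ is the solution for the step $\Pi P$. The first claim, applied to this solution, gives~\eqref{eq:order}.

\emph{Step 5: The average frequency.} From now on, assume the hypotheses of (ii). Put $T=\int_0^\infty|\omega|^2\dd t$. We show that $nS(P)\asymp T$ for each controller.

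Let $h=H\one$ and $y=\one^Th/n$. We claim that
\begin{equation}\label{eq:h}
\re y\ge0,\qquad|y|\lesssim1/\nu,\qquad|h|\lesssim\sqrt n\,|y| .
\end{equation}
This is clear for droop and CAPI control. For DAPI control, $(\jj\nu Q+C)h=\one$ gives $n\bar y=\jj\nu h^*Qh+h^*Ch$. Hence $\re y\ge0$ and $\nu|h|^2\lesssim n|y|\le\sqrt n|h|$, which implies $|y|\lesssim1/\nu$. Also $\jj\nu\one^TQh=n$, so $\sqrt n\lesssim\nu|h|$. Thus $\sqrt n|h|\lesssim\nu|h|^2\lesssim n|y|$, as claimed.

Let $a=(\jj\nu M+D)\one+h$ and $\zeta=\one^Ta/n=\jj\nu\bar m+\bar d+y$, where $\bar m,\bar d$ are the mean inertia and damping. By~\eqref{eq:h}, $|\zeta|\ge\bar d\gtrsim1$. For $\nu\le1$ we have $|y|\lesssim|\zeta|+1$. For $\nu\ge1$ we have $|y|\lesssim1$, and so $\nu\lesssim|\zeta|+1$. In both cases,
\[
|a|\lesssim\sqrt n\,(1+\nu+|y|)\lesssim\sqrt n\,|\zeta| .
\]
Multiplying~\eqref{eq:freq} by $\one^T$ gives $a^T\hat\omega=0$. Therefore $\sqrt n\,|\zeta||J\hat\omega|=|a^T\Pi\hat\omega|$, and $|J\hat\omega|\lesssim|\Pi\hat\omega|$. Parseval's identity gives $nS(P)\asymp T$.

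For droop and CAPI control, (ii) now follows from~\eqref{eq:diss} and~\eqref{eq:W}. For DAPI control, the upper bound follows from (i).

\emph{Step 6: The lower bound for DAPI control.} Write $\langle u\rangle=\int_0^\infty e^{-t}u(t)\dd t$, so that $\langle\dot u\rangle=\langle u\rangle$ when $u(0)=0$. We have $|\delta(t)|^2\le tT$. Since $\frac{\mathrm d}{\mathrm dt}\frac12z^TQz\le z^T\omega$, we also have $|z(t)|^2\lesssim tT$. The first identity in~\eqref{eq:energy} then gives $\langle P^T\delta-\Phi(\delta)\rangle\lesssim T$. Multiplication of~\eqref{eq:swing} by $\delta^T$ gives
\[
\langle\delta^TF(\delta)-P^T\delta\rangle=\langle\omega^TM\omega-\delta^T(M\omega+D\omega+z)\rangle\lesssim T .
\]
Assumption~\ref{a:slope} implies $\delta^TF(\delta)-\Phi(\delta)\ge\frac\kappa2\delta^TL\delta$. Adding the two estimates, we find $\langle\delta^TL\delta\rangle\lesssim T$. For any $v\in\mathbb R^n$ we have $|v^TF(\delta)|^2\le(v^TLv)(\delta^TL\delta)$, and hence
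\[
v^TP=\big\langle v^T(M\omega+D\omega+z+F(\delta))\big\rangle\lesssim\big(v^T(I+L)v\big)^{1/2}\,T^{1/2}.
\]
The choice $v=(I+L)^{-1}P$ gives $P^T(I+L)^{-1}P\lesssim T$, which completes the proof.
\end{proof}

\subsection{Consequences for large-scale networks}
For $P\sim\mathcal N(0,I)$, part (i) gives
\[
\mathbb E\,\Sda\le\frac{10}n\sum_{i=1}^n\frac1{\kappa d\lambda_i+1/K}\le10K .
\]
This has the form of~\eqref{eq:old}, without linearity, uniform parameters or proportional Laplacians. The same bound $10K$ holds for every deterministic step with $|P_i|\le1$ at all buses. In the setting of part (ii), the worst balanced step with $|P|^2=n$ has cost of order $1/\lambda_2$ with droop and CAPI control, and of order $1/(1+\lambda_2)$ with DAPI control.

The first two terms in $K$ are of the right order. Take $\phi_\ell(x)=\kappa x$, uniform parameters and $C=\gamma L$. By~\eqref{eq:old}, a step along the second eigenvector has $n\Sda(P)/|P|^2\to\frac12(\gamma/\kappa+q/d)$ as $\lambda_2\to0$. We return to the third term in Section~\ref{sec:ex}.

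\section{Treating sinusoidal power flows}\label{sec:sine}
To apply Theorem~\ref{th:main} to~\eqref{eq:sine}, we must keep the line angles within limits throughout the transient. We do so by bounding the vector $F(\delta(t))$ of electrical power injections.

\subsection{Overshoot of the power injections}
\begin{theorem}[Size-independent overshoot]\label{th:over}
In addition to Assumptions~\ref{a:slope} and~\ref{a:comm} and the parameter bounds of Theorem~\ref{th:main}(ii), suppose that $L\preceq AI$ and $C\succeq L/A$. Then there is a constant $c_A$, depending only on $A$, such that
\begin{equation}
\sup_{t\ge0}|F(\delta(t))|\le c_A|P| .
\end{equation}
This holds for all $P$ with DAPI control, and for balanced $P$ with droop and CAPI control.
\end{theorem}

\begin{proof}
We again assume~\eqref{eq:norm}, after enlarging $A$. For a vector $v=\sum_\ell k_\ell y_\ell b_\ell$ with $y_\ell\in\mathbb C$, the Cauchy--Schwarz inequality gives
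\begin{equation}\label{eq:edge}
|v|^2/A\le v^*L^\dagger v\le\sum_\ell k_\ell|y_\ell|^2 .
\end{equation}
In particular, $|g|^2\lesssim\omega^TL\omega\lesssim|\omega|^2$.

\emph{DAPI control.} In this part, a subscript $i$ denotes the coordinate along the $i$th vector of an orthonormal eigenbasis of $L$. We claim that
\begin{equation}\label{eq:three}
\sum_{i=2}^n\bigg(\int_0^1\frac{\lambda_i|P_i-\hat g_i|^2}{\nu^{3/2}}\dd\nu
+\int_0^1\frac{|\hat g_i|^2}{\lambda_i\nu^{1/2}}\dd\nu
+\int_1^\infty|\hat g_i|^2\dd\nu\bigg)\lesssim|P|^2 .
\end{equation}
Recall that $E\lesssim|P|^2$ by~\eqref{eq:Ebound}, and note that $w\asymp\nu^{-1/2}$ on $(0,1]$. The third integrals are controlled by $|g|\lesssim|\omega|$ and~\eqref{eq:Ebound}. For the second, \eqref{eq:edge} and~\eqref{eq:iqc} give
\[
\frac1\pi\int_0^\infty w\,\hat g^*L^\dagger\hat g\dd\nu
\le\sum_\ell k_\ell[\dot f_\ell,\dot f_\ell]\le[L\omega,\omega]\le E/\kappa .
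\]
For the first, let $\nu\le1$ and $Y=\nu(\nu Q+C)^{-1}$. Diagonalizing $Q^{-1/2}CQ^{-1/2}$ shows that $|u^*\nu Hv|^2\le2(u^*Yu)(v^*Yv)$ for all $u,v$. We have $Y\lesssim G_\nu$ because $Q\gtrsim I$ and $C\gtrsim L$. The remaining part $-\nu^2M+\jj\nu D$ of $Z$ has norm $\lesssim\nu$, and $\nu I\lesssim G_\nu$ because $L\preceq AI$. Thus $G_\nu^{-1/2}ZG_\nu^{-1/2}$ has norm $\lesssim1$. Since $G_\nu^{-1}\succeq\kappa L/\nu$ and $P-\hat g=Z\hat\omega$,
\[
\nu^{-1}(P-\hat g)^*L(P-\hat g)\lesssim\hat\omega^*G_\nu\hat\omega\le\hat\omega^*N_\nu\hat\omega .
\]
Integration against $w$ completes the proof of~\eqref{eq:three}.

We now split the frequency axis, as in the proof of the trace theorem in~\cite[Ch.~1]{LM}. Since $g$ vanishes for $t<0$, Parseval's identity gives
\[
F_i(\delta(t))=\int_{-t}^tg_i\dd t'=\frac2\pi\int_0^\infty\re\hat g_i(\nu)\,\frac{\sin\nu t}\nu\dd\nu .
\]
For $i\ge2$, let $\nu_i=(\lambda_i/A)^2\le1$. As $|\int_0^{\nu_i}\nu^{-1}\sin\nu t\dd\nu|\le2$,
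\[
|F_i(\delta(t))|\lesssim|P_i|+\int_0^{\nu_i}\frac{|P_i-\hat g_i|}\nu\dd\nu
+\int_{\nu_i}^1\frac{|\hat g_i|}\nu\dd\nu+\int_1^\infty\frac{|\hat g_i|}\nu\dd\nu .
\]
Apply the Cauchy--Schwarz inequality to each integral, with the corresponding weight in~\eqref{eq:three}. The complementary factors are
\[
\int_0^{\nu_i}\frac{\dd\nu}{\lambda_i\nu^{1/2}}=\frac2A,\qquad
\int_{\nu_i}^1\frac{\lambda_i\dd\nu}{\nu^{3/2}}\le2A,\qquad
\int_1^\infty\frac{\dd\nu}{\nu^2}=1 .
\]
Squaring and summing over $i$, with $F_1=0$, gives $|F(\delta(t))|^2\lesssim|P|^2$.

\emph{Droop and CAPI control.} Here $\dot z=\sigma J\omega$, with $\sigma=0$ or $\sigma=1/\bar q$. Put $L_\sigma=L+\sigma J$, so that $L_\sigma\lesssim I$. Multiply~\eqref{eq:freq} by $\hat\omega^*/(\jj\nu+r)$ with $r=\frac12$, take real parts and integrate. By~\eqref{eq:iqc} and $2D-M\succeq I$,
\[
\frac1\pi\int_0^\infty\frac r{r^2+\nu^2}\,\hat\omega^*(\kappa L_\sigma+\nu^2I)\hat\omega\dd\nu
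\le\int_0^\infty e^{-rt}P^T\omega\dd t=r\int_0^\infty e^{-rt}P^T\delta\dd t .
\]
By~\eqref{eq:energy}, $|\delta|^2\le t\int_0^t|\omega|^2\dd t'\le tP^T\delta$, so $|\delta(t)|\le t|P|$. It follows that $\int_0^\infty\omega^TL_\sigma\omega\dd t\lesssim|P|^2$.

Consequently $p=g+\dot z$ satisfies $\int_0^\infty|p|^2\dd t\lesssim|P|^2$, and monotonicity gives $\omega^Tp\ge0$. For almost all $t>0$ we have $M\ddot\omega+D\dot\omega=-p$, and $M\dot\omega(0^+)=P$. Multiplication by $\dot\omega^T$ gives $\sup_t|\dot\omega|^2+\int_0^\infty|\dot\omega|^2\dd t\lesssim|P|^2$. Multiplication by $\omega^T$ gives
\[
\omega^TM\dot\omega+\tfrac12\omega^TD\omega\le\int_0^t\dot\omega^TM\dot\omega\dd t'\lesssim|P|^2,
\]
so $|\omega|\lesssim|P|$. The result follows from $F(\delta)=\Pi(P-M\dot\omega-D\omega)$.
\end{proof}

\subsection{Admissible load steps}
Consider the flows~\eqref{eq:sine}, and fix an angle limit $\bar\theta$ with $\max_\ell|\theta_\ell|<\bar\theta<\pi/2$. Define
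\[
\Omega=\{\delta:\ |\theta_\ell+b_\ell^T\delta|\le\bar\theta\text{ for all }\ell\},\qquad
\rho=\min_{\delta\in\partial\Omega}|F(\delta)| .
\]
The \emph{static loading margin} $\rho$ is the norm of the smallest change in injections that brings a line to its limit in steady state. It is positive, since $\partial\Omega$ is compact modulo $\one$ and $\delta^TF(\delta)>0$ there.

\begin{theorem}[Performance with sinusoidal flows]\label{th:sine}
Let the flows be given by~\eqref{eq:sine} and set $\kappa=\cos\bar\theta$. Suppose that Assumption~\ref{a:comm} holds, together with the bounds on the parameters and Laplacians in Theorem~\ref{th:over}.
\begin{enumerate}
\item[(i)] If $|P|<\rho/c_A$, then $\delta(t)$ stays in $\Omega$ with DAPI control, and also with droop and CAPI control if $P$ is balanced. All parts of Theorem~\ref{th:main} hold for steps with $|P|<\rho/c_A$.
\item[(ii)] For every $\epsilon>0$, there is a balanced step with $|P|<\rho+\epsilon$ for which $\delta(t)$ leaves $\Omega$ with each of the three controllers.
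\end{enumerate}
\end{theorem}

\begin{proof}
Continue the sine outside $[-\bar\theta,\bar\theta]$ with slope $\kappa$. The resulting map $\tilde F$ satisfies Assumption~\ref{a:slope} and equals $F$ on $\Omega$. By Theorem~\ref{th:over}, the modified trajectory has $|\tilde F(\delta(t))|<\rho$, so it never reaches $\partial\Omega$. By uniqueness it is also the trajectory of the sinusoidal model, and Theorem~\ref{th:main} applies. Unbalanced steps in~\eqref{eq:order} reduce to $\Pi P$ as in Step~4.

For (ii), let $\delta^\circ$ attain $\rho$. Put $\delta'=(1+\epsilon')\delta^\circ\notin\Omega$ and $P=\tilde F(\delta')$, with $\epsilon'>0$ small enough that $|P|<\rho+\epsilon$. A trajectory that stayed in $\Omega$ would solve the modified system. By Lemma~\ref{l:conv} it would converge to $\delta'$ modulo $\one$, which is impossible since $\Omega$ is closed.
\end{proof}

The admissible steps do not confine large networks to a nearly linear regime. Consider a path with $\theta_\ell=0$, unit weights and parameters, and $C=L$, and fix $\bar\theta$. Each line flow is a partial sum of the entries of $F$, so $\rho\ge\sin\bar\theta/\sqrt n$. Fix $0<\epsilon<\sin\bar\theta/c_A$ and let the step at bus $i$ be
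\[
P_i=\frac{\sqrt2\,\epsilon}n\cos\frac{\pi(i-\frac12)}n .
\]
This is an eigenvector for $\lambda_2\asymp n^{-2}$, of norm $\epsilon/\sqrt n$. The final flow on line $i$ is at least $(\sqrt2\epsilon/\pi)\sin(\pi i/n)$. The angles on the middle half of the path therefore change by at least $\epsilon/\pi$, for every $n$. Theorem~\ref{th:sine} gives $\Sdr=\Sca\asymp\epsilon^2$ and $\Sda\asymp\epsilon^2/n^2$.

\section{Example: the role of inertia}\label{sec:ex}
The linear bound $(\gamma+q/d)/2$ from~\eqref{eq:old} does not involve inertia, whereas $K$ does. Some such dependence is unavoidable under Assumption~\ref{a:slope}.

\begin{theorem}[No inertia-free bound]\label{th:inertia}
For every $B>0$, there are a network with $d_i=q_i=1$ and $C=L\preceq4I$, flows satisfying Assumption~\ref{a:slope} with $\kappa=\frac12$, and a balanced step $P\ne0$ such that $n\Sda(P)\ge B|P|^2$. The linearizations at the initial and final equilibria coincide, and they satisfy $n\Sda(P)\le|P|^2$.
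\end{theorem}

\begin{proof}
Take two areas, labeled $+$ and $-$, each with $N$ buses of inertia $1$. Add two hubs, also labeled $+$ and $-$, of inertia $m$. Join every area bus to both hubs by lines of weight $1/N$. Weighted degrees are at most $2$, so $L\preceq4I$. Lines between opposite labels have $\phi_\ell(x)=x$. Lines between equal labels have the odd characteristic $\phi$ with slope $\frac12$ for $1\le|x|\le3$ and slope $1$ elsewhere. Thus $\phi(x)=x-1$ for $x\ge3$. The step is $\pm19/N$ at the buses of area $\pm$ and zero at the hubs, so $|P|^2=722/N$.

By symmetry, $(\delta_i,z_i)$ equals $\pm(x,u)$ in the areas and $\pm(y,v)$ at the hubs, where
\begin{align*}
\ddot x+\dot x+u&=\big(19-\phi(x-y)-x-y\big)/N, & \dot u&=\dot x-2u/N,\\
m\ddot y+\dot y+v&=\phi(x-y)-x-y, & \dot v&=\dot y-2v .
\end{align*}
While $x-y\ge3$, the two rows decouple, with equilibria $x=10$ and $y=-\frac12$. In this region the functions
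\[
V_1=\tfrac12\dot x^2+\tfrac12u^2+(x-10)^2/N,\qquad
V_2=\tfrac12m\dot y^2+\tfrac12v^2+(y+\tfrac12)^2
\]
satisfy $\dot V_1=-\dot x^2-2u^2/N$ and $\dot V_2=-\dot y^2-2v^2$.

Fix $N$ and use $m\dot y$ as a state in place of $\dot y$. On bounded time intervals, the solution then depends continuously on $1/m\ge0$. At $1/m=0$ we have $y\equiv v\equiv0$. The function $\frac12\dot x^2+\frac12u^2+\frac1N\int_{10}^x(\phi(s)+s-19)\dd s$ then has derivative $-\dot x^2-2u^2/N$. By LaSalle's principle $(x,\dot x,u)\to(10,0,0)$, so $V_1(t_0)<1/N$ for some $t_0$.

For all large $m$ we therefore have $V_1(t_0)<1/N$, and $V_2(t_0)\to\frac14$ as $m\to\infty$. The inequalities $V_1<1/N$ and $V_2<1$ imply $x-y>8$, so they persist for $t\ge t_0$. Since $v$ is obtained from $\dot y$ through the filter $1/(s+2)$,
\[
V_2(t_0)=\int_{t_0}^\infty(\dot y^2+2v^2)\dd t\le\frac32\int_0^\infty\dot y^2\dd t .
\]
The average frequency is zero, so $n\Sda(P)\ge2\int_0^\infty\dot y^2\dd t\ge\frac14$ for large $m$. This exceeds $B|P|^2$ once $N>2888B$.

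All slopes equal $1$ at both equilibria. In the linearized model $y\equiv0$, so the cost does not depend on $m$ and we may take $m=1$. Since $P$ is an eigenvector of $L$, the bound following~\eqref{eq:old} gives $n\Sda(P)\le|P|^2$.
\end{proof}

In this example, the nonlinearity moves a fixed share of the inter-area energy into an oscillation of the two hubs. Neither linearization sees this transfer.

\section{Discussion}\label{sec:disc}
We have shown that the scalability of DAPI control does not rest on linearization or on a modal decomposition. For slope-restricted flows, its synchronization cost is bounded for every load step in terms of the three ratios in $K$. Under the additional bounds of Theorem~\ref{th:over}, the same is true for sinusoidal flows up to a size-independent fraction of the static loading margin.

The exact DAPI formula in~\eqref{eq:old} is here replaced by estimates up to constant factors, and we have not optimized the constants $10$ and $c_A$. Theorem~\ref{th:sine} is sharp up to a constant among Euclidean balls, but particular steps outside the ball may also respect the angle limits. Theorem~\ref{th:inertia} uses piecewise linear flows, and it does not determine whether the linear growth of $K$ in $\tau$ is optimal. Line losses, voltage dynamics, directed communication and measurement noise lie outside our model.

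\end{document}
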